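\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Potential Function Proof of the Information Threshold Bound for Active De-anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker tries to identify one of the $m$ users of a social network through noisy queries about group memberships. Shirani, Garg and Erkip bounded the expected number of queries made by their information threshold strategy. A short proof of their bound, with the same constants, is given here. It rests on one nonnegative potential which every query lowers by at least one in expectation. It needs no error probability estimate, no change of measure and no decomposition into independent rounds. Separately, the theorem is examined under its most literal reading, in which rounds and groups are both strictly limited. Two corrections are shown to be necessary there, and the corrected statement is proved.
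\end{abstract}

\section{Introduction}
The list of groups that a person has joined on a social network is often enough to single that person out. Wondracek et al.~\cite{kruegel} turned this into an attack. A malicious website collects public membership lists in advance, probes a visitor's browser history for group pages, and compares the two. Both the lists and the probes are unreliable, and the natural measure of the visitor's privacy is the number of probes needed.

Shirani, Garg and Erkip gave a stochastic model of this attack in~\cite{Allerton}. In~\cite{SGE} they allowed an arbitrary prior on the victim and introduced the information threshold strategy (ITS). The ITS works in rounds. It gathers evidence until some user's score reaches a threshold, checks that user, and starts again if the check fails. Their main result~\cite[Theorem~1]{SGE} is a non-asymptotic bound on the expected number of queries, whose leading term is the victim's entropy divided by the information in one response. Later papers~\cite{SSE,SSA} extend the strategy to other graph models and allow a probability of error.

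The existing analysis comes from coding with feedback~\cite{bursh,PPV}, and the closest earlier argument is that of Kostina, Polyanskiy and Verd\'u~\cite[Theorem~2]{KPV}. There are three parts. Optional stopping bounds the length of a round. A change of measure and a union bound control the probability that a round fails; this is proved in~\cite{KPV} and asserted in~\cite{SGE}. Finally, the cost is split according to the first successful round and a series is summed. The last part needs more care than it receives in~\cite{SGE}, because the rounds are independent only given the victim, and the length of a round is correlated with its outcome.

We replace the three parts by one calculation about a single query. The potential is the victim's remaining distance to the threshold plus a multiple of the other users' total weight. The multiple is chosen so that a wrong user who reaches the threshold pays for the restart. Bounding a running time by a decreasing potential is a classical method~\cite{Foster,Lengler}, and the two identities we use are those behind Wald's identity~\cite{Wald} and Ville's inequality~\cite{Ville}. Our contribution is the potential that combines them across restarts. No result from these works is assumed.

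Section~\ref{sec:form} sets up the model. Section~\ref{sec:its} states the theorem, whose whole proof is Appendix~\ref{app:main}. Section~\ref{sec:lit}, which that proof does not use, settles two points left open by the argument in~\cite{SGE}. Section~\ref{sec:con} concludes. The converse in~\cite{SGE} is a separate statement and is not treated here.

\section{Problem Formulation}
\label{sec:form}
The model is that of~\cite{Allerton,SGE}. Logarithms are to any fixed base.

\begin{Definition}
A network has $m$ users and $n$ groups. For user $k$ and group $t$, the bit $Z_t(k)$ is the true membership and the bit $U_t(k)$ is the attacker's record of it. The pairs $(Z_t(k),U_t(k))$ are i.i.d. The victim $J$ is independent of them, and $p_k=P(J=k)$ is known to the attacker.
\end{Definition}

\begin{Definition}
A group membership (GM) query about group $t$ returns the output $Y_t$ of a fixed memoryless binary channel with input $Z_t(J)$. A user identity (UID) query about user $k$ reveals without noise whether $J=k$. The cost $Q$ of a strategy is the number of queries up to and including the first positive UID query.
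\end{Definition}

Let $(U,Y)$ have the law of $(U_t(J),Y_t)$. Write $H=H(J)$ and $I=I(U;Y)$, assume $I>0$, and put
\[
L(u,y)=\frac{P_{U,Y}(u,y)}{P_U(u)P_Y(y)},\qquad
i_{\max}=\max_{u,y}\log L(u,y).
\]
Note that $i_{\max}\ge I>0$. Let $L_t(k)=L(U_t(k),Y_t)$. Given $J=j$ and all records and responses for the other groups,
\begin{equation}
\E\bigl(\log L_t(j)\bigr)=I,\qquad
\E\bigl(L_t(k)\bigr)=1\quad(k\ne j).
\label{eq:facts}
\end{equation}
The first identity is the definition of $I$. For the second, $U_t(k)$ is independent of $Y_t$, so the mean is $\sum_{u,y}P_{U,Y}(u,y)=1$.

\section{The Information Threshold Strategy}
\label{sec:its}
Fix $0<\epsilon<1$. A \emph{round} of the ITS runs as follows.
\begin{enumerate}
\item Give every user $k$ the weight $w_k=p_k$.
\item While all weights are below $1/\epsilon$, query the next unused group $t$ and multiply each $w_k$ by $L_t(k)$.
\item Send a UID query about the heaviest user, taking the smallest index in a tie.
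\end{enumerate}
The information value of~\cite{SGE} is $\log w_k$. The attack ends at a positive UID response. After $r$ failed rounds, or when a group is needed and none is left, the attacker makes a \emph{final search}: it sends UID queries about the users not yet rejected, in uniformly random order.

The source charges $m/2$ queries for this search, and specifies neither its order nor what happens when the groups run out. Searching in order of decreasing posterior probability is deterministic and never worse in expectation, so all our upper bounds hold for that order too.

We allow $r=\infty$ and $n=\infty$, meaning that the corresponding limit is not imposed. Define
\[
A=\frac{1}{1-\epsilon}
\left(\frac{H+\log\frac1\epsilon+i_{\max}}{I}+1\right).
\]
Equations \eqref{eq:bound}--\eqref{eq:g2} below are numbered as in~\cite{SGE}.

\begin{Theorem}
\label{thm:main}
For every integer $l\ge1$, the ITS satisfies
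\begin{equation}
\E(Q)\le A+\frac m2\,\epsilon^l
\label{eq:bound}
\end{equation}
both (a) when $r=l$ and $n=\infty$, and (b) when $r=\infty$ and
\begin{equation}
A/\epsilon^l<n.
\label{eq:g1}
\end{equation}
In particular, fix $P_{U,Y}$, let $m\to\infty$, and take
\[
\epsilon=\frac{\log\log m}{\log m},\qquad
l=\left\lceil\frac{\log m}{\log\log m-\log\log\log m}\right\rceil .
\]
Then, for every $r\ge l$ and every $n$ satisfying \eqref{eq:g1},
\begin{equation}
\E(Q)\le \frac HI+O(\log\log m).
\label{eq:asym}
\end{equation}
If $n$ only satisfies
\begin{equation}
\frac HI\log\log m<n,
\label{eq:g2}
\end{equation}
the groups run out with probability at most $1/\log\log m+O(1/H)$.

More generally, for all $\epsilon$ and all $r,n\in\{1,2,\dots,\infty\}$, the groups run out with probability at most $A/n$, and
\begin{equation}
\E(Q)\le A+\frac m2\left(\epsilon^r+\frac An\right).
\label{eq:general}
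\end{equation}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{Remark}
This contains \cite[Theorem~1]{SGE} in the sense in which it is argued there. That argument computes $\E(Q)$ with no limit on the groups, as in case~(a). It then obtains \eqref{eq:g1} and \eqref{eq:g2} from Markov's inequality, as conditions under which the groups are unlikely to run out. Case~(b) and \eqref{eq:general} also account for the cost of running out.
\end{Remark}

\section{Limiting Both Rounds and Groups}
\label{sec:lit}
A word-for-word reading of~\cite{SGE} raises two further points. First, the $l$th step of the strategy described there is the final search, so $r=l-1$. Accordingly, the proof there ends with $\epsilon^{l-1}$, although the statement has $\epsilon^l$. Second, one may ask for the bounds on $\E(Q)$ when this limit and a finite $n$ are both enforced. On this reading the printed statement is false in two places.

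\begin{Proposition}
\label{prop:false}
(i) For every $l\ge1$ there is an instance satisfying \eqref{eq:g1} in which the ITS with $r=l-1$ violates \eqref{eq:bound}.

(ii) There is a sequence of instances satisfying \eqref{eq:g2}, with $P_{U,Y}$ fixed, in which every strategy has $\E(Q)\ge m^{1-o(1)}$.
\end{Proposition}
\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

So the exponent in \eqref{eq:bound} must be lowered, and \eqref{eq:g2} cannot suffice for all priors. With these two corrections the literal statement holds.

\begin{Theorem}
\label{thm:lit}
Let $r=l-1$.

(i) Under \eqref{eq:g1}, $\E(Q)\le A+\frac m2\epsilon^{l-1}$.

(ii) For the asymptotic choice of $\epsilon$ and $l$ in Theorem~\ref{thm:main}, \eqref{eq:asym} holds under \eqref{eq:g1}. If the final search is in posterior order, it holds as soon as $n\ge C\log m$, where $C$ depends only on $P_{U,Y}$. For that order, \eqref{eq:g2} therefore suffices whenever $H\ge CI\log m/\log\log m$.
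\end{Theorem}
\begin{proof}
See Appendix~\ref{app:lit}.
\end{proof}

\section{Conclusion}
\label{sec:con}
The information threshold bound follows from the two identities \eqref{eq:facts} and one potential. The logarithmic part of the potential pays for the queries of the current round, and the linear part pays for everything that follows a wrong guess.

\appendices
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}
Extend the network by infinitely many further groups and run the rounds on the extension. Let $N$ be the number of queries made in the rounds, and let $F$ be the event that all $r$ rounds fail. If $r=\infty$, then $F$ is empty and $\epsilon^r=0$.

\begin{Proposition}
\label{prop:pot}
For every $c\ge0$,
\[
\E(N)+cP(F)\le(1-\epsilon^r)A+\epsilon^r c.
\]
\end{Proposition}
\begin{proof}
Condition on $J=j$, and put
\[
d(w)=1+\frac{\log\frac1{\epsilon w}+i_{\max}}{I},\quad
b_s=\frac{1-\epsilon^s}{1-\epsilon}\,d(p_j)+\epsilon^sc .
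\]
Thus $b_0=c$ and $b_{s+1}=d(p_j)+\epsilon b_s$, also for $s=\infty$. During a round after which $s$ more rounds are allowed, define
\[
\boxed{\;\Phi=d(w_j)+\epsilon\, b_s\sum_{k\ne j}w_k .\;}
\]
Once the rounds are over, let $\Phi=0$ if the victim has been found and $\Phi=c$ otherwise.

A weight is multiplied only while it is below $1/\epsilon$, so $d(w_j)\ge1$ throughout. The round starts with $\Phi\le d(p_j)+\epsilon b_s=b_{s+1}$. Given the records and responses for the groups used so far, each of its queries lowers $\Phi$ by at least $1$ in expectation:
\begin{itemize}
\item \emph{GM query.} By \eqref{eq:facts}, the mean of $d(w_j)$ falls by $1$, and the mean of every other weight is unchanged.
\item \emph{Positive UID query.} $\Phi$ goes from at least $1$ to $0$.
\item \emph{Negative UID query.} Some $k\ne j$ has $w_k\ge1/\epsilon$, so $\Phi$ goes from at least $1+b_s$ to at most $b_s$.
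\end{itemize}
Let $\Phi_t$ be the potential after $\min(N,t)$ queries. It takes finitely many values, so we may add up the first $t$ decrements:
\[
\E\bigl(\min(N,t)+\Phi_t\mid J=j\bigr)\le\Phi_0\le b_r .
\]
Here $\Phi_t\ge0$, and $\Phi_t=c$ on $F\cap\{N\le t\}$. Let $t\to\infty$ and average over $j$, using $\sum_jp_jd(p_j)=(1-\epsilon)A$.
\end{proof}

Let $D$ be the event that the extended run asks for group $n+1$. Markov's inequality and the case $c=0$ give
\begin{equation}
P(D)\le \E(N)/n\le(1-\epsilon^r)A/n .
\label{eq:D}
\end{equation}
The real attack agrees with the extended run until that request, and makes its final search exactly on $F\cup D$. On $F\setminus D$ a user has been rejected, so the search costs at most $m/2$ on average. On $D$ it costs at most $(m+1)/2$ on average, and at least one of the $N$ queries is never sent. Hence
\begin{equation}
\E(Q)\le\E(N)+\frac m2\bigl(P(F)+P(D)\bigr).
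\label{eq:Q}
\end{equation}
The case $c=m/2$ now gives \eqref{eq:general}, and with it both cases of \eqref{eq:bound}.

For the asymptotic choice of parameters, $\epsilon^l\le1/m$. Since $H\le\log m$, both $\epsilon H$ and $\log\frac1\epsilon$ are at most $\log\log m$ for large $m$, so $A=H/I+O(\log\log m)$. Under \eqref{eq:g1}, \eqref{eq:general} gives $\E(Q)\le A+1$, which is \eqref{eq:asym}. Under \eqref{eq:g2}, $A/n\le1/\log\log m+O(1/H)$. \qed

\section{Proof of Proposition \ref{prop:false}}
\label{app:false}
Let the memberships be fair bits, with no noise in the records or the responses.

(i) Take $J$ uniform, $m$ a power of two, $\epsilon=4^{-l}$, and $n$ large enough for \eqref{eq:g1} and for all rounds. A round makes exactly $\log_2(m/\epsilon)$ GM queries. Each other user matches all its responses with probability $\epsilon/m$, independently across users and rounds. Ties go to the smallest index, so for a victim $j>m/2$ a round fails with probability at least $1-e^{-\epsilon/2}\ge\epsilon/4$. The final search is thus reached with probability at least $\frac12(\epsilon/4)^{l-1}=2\epsilon^l$, and $\E(Q)\ge(m-l)\epsilon^l$. For large $m$ this exceeds the right side of \eqref{eq:bound}, which is $\frac m2\epsilon^l+O(\log m)$. For $l=1$ the example applies to every search order.

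(ii) Let $\delta=(\log m)^{-1/2}$. Draw $J$ uniformly with probability $\delta$, and set $J=1$ otherwise. Then $H\le\log2+\delta\log m$, so the least $n$ satisfying \eqref{eq:g2} is $o(\log m)$. Fix the network and any random choices of the strategy. Victims with the same $n$ membership bits receive the same queries until they are identified. So at most $q2^n$ users are identified within $q$ queries. For $q=m2^{-n-1}$, at least half of the users need more than $q$ queries, and $\E(Q)\ge\delta q/2=m^{1-o(1)}$. \qed

\section{Proof of Theorem \ref{thm:lit}}
\label{app:lit}
If $l=1$, then $\E(Q)\le(m+1)/2\le A+m/2$. So let $r=l-1\ge1$, and keep the notation of Appendix~\ref{app:main}. Proposition~\ref{prop:pot} with $c\to\infty$ gives $P(F)\le\epsilon^r$. A symmetry argument improves this enough to absorb $P(D)$. The auxiliary law in its proof also appears in~\cite[Corollary~8]{Ostman}, where it is used to evaluate pairwise error probabilities.

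\begin{Lemma}
\label{lem:sym}
$P(F)\le\epsilon^r/(r+1)$.
\end{Lemma}
\begin{proof}
The transcript $\omega$ of a completed round lists $(U_t(1),\dots,U_t(m),Y_t)$ for the groups it uses. No transcript is a proper prefix of another. Let $\mu(\omega)$ be the product of the marginal probabilities of all its entries, and let $\Lambda_k(\omega)=\prod_tL_t(k)$. Given $J=j$, the transcript has probability $\mu\Lambda_j$. For $j\ne k$, its probability would be $\mu\Lambda_j\Lambda_k$ if $U_t(j)$ and $U_t(k)$ were both drawn independently from $P_{U|Y}(\cdot|Y_t)$.

Let $\pi_{jk}$ be the sum of $\mu\Lambda_j\Lambda_k$ over the transcripts that select user $k$, and let $\pi_{jj}=0$. Then $\pi_{jk}+\pi_{kj}\le1$, since these are probabilities of disjoint events under one law. A transcript that selects $k$ has $\epsilon p_k\Lambda_k\ge1$. So, given $J=j$, a round fails with probability at most $\epsilon\sum_kp_k\pi_{jk}$. The rounds are i.i.d.\ given $J$, hence
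\[
P(F)\le\epsilon^r\sum_jp_j\Bigl(\sum_kp_k\pi_{jk}\Bigr)^r .
\]
Give $r+1$ players independent labels with law $p$, and let each pair play one game, independently given the labels. Label $j$ loses to label $k$ with probability $\pi_{jk}$, wins with probability $\pi_{kj}$, and otherwise draws. The sum over $j$ above is the probability that a specified player loses every game. At most one player can do so, so by symmetry the sum is at most $1/(r+1)$.
\end{proof}

(i) By Lemma~\ref{lem:sym}, \eqref{eq:D} and \eqref{eq:g1},
\[
P(F)+P(D)\le\epsilon^r\Bigl(\frac1{r+1}+\epsilon(1-\epsilon^r)\Bigr)\le\epsilon^r,
\]
because $\epsilon(1-\epsilon^r)\le\min\{\epsilon,\,r(1-\epsilon)\}\le r/(r+1)$. Now use \eqref{eq:Q} and $\E(N)\le A$.

(ii) For large $m$ we have $\epsilon l\ge1$, so Lemma~\ref{lem:sym} gives $P(F)\le\epsilon^{l-1}/l\le\epsilon^l\le1/m$. Under \eqref{eq:g1} also $P(D)\le1/m$, so $\E(Q)\le A+1$, which is \eqref{eq:asym}.

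For the posterior order we bound the search on $D$ by the square root argument of Arikan~\cite{Arikan}. On $D$ all $n$ responses are known, and the posterior of a user $k$ not yet rejected is proportional to $V_k=p_k\prod_{t\le n}L_t(k)$. The search thus takes at most $1+\sum_{k\ne J}\sqrt{V_k/V_J}$ queries. The unconditional mean of this quantity is at most
\[
1+\beta^n\sum_{j\ne k}\sqrt{p_jp_k}\le1+m\beta^n,
\]
where
\[
\beta=\sum_yP_Y(y)\Bigl(\sum_uP_U(u)\sqrt{L(u,y)}\Bigr)^2 .
\]
Since $I>0$, strict concavity of the square root gives $\beta<1$. Take $C=1/\log(1/\beta)$. For $n\ge C\log m$, the search on $D$ contributes at most $2$ to $\E(Q)$, and the search on $F\setminus D$ at most $1/2$. So $\E(Q)\le A+5/2$, and \eqref{eq:asym} follows. \qed

\end{document}
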